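# Near-Linear Speedup of Parallel Coordinate Descent on $K^{5/9}$ Processors for Convex Composite Function Minimization

Claude

*Autonomous unpublished manuscript*

[**Abstract**] We study the minimization of a smooth convex function plus a separable convex function of $K$ variables, when each of $p$ processors evaluates one partial derivative per synchronous round. We assume only that the smooth part is $L$-smooth along each coordinate, so the variables may be arbitrarily correlated. For a $\mu$-strongly convex objective and $p\le K^{5/3}$, we give a randomized method that reaches expected error $\varepsilon$ in
$$K^{o(1)}\sqrt{L/\mu}\,\big(K/p+\sqrt K/p^{1/10}\big)\log(1/\varepsilon)$$
expected rounds. Relative to serial accelerated coordinate descent, this is a near-linear speedup up to $p=K^{5/9}$, where the known worst-case speedup is $\sqrt p$. We also prove two lower bounds for constant $L/\mu$ and constant accuracy. Up to logarithms, every method whose processors all read the same point needs $\sqrt K$ rounds, whereas ours needs $K^{2/5+o(1)}$ with $K$ processors. Every method with polynomially many processors needs $K^{1/3}$ rounds up to logarithms, and ours attains this exponent. Only rounds of derivative evaluations are counted.

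[**Key Words**] Coordinate Descent; Synchronous Parallel Computation; Jacobi Update; Acceleration; Oracle Complexity

## 1 Introduction

This paper concerns the composite problem
$$\min_{x\in\mathbb R^n} f(x)=g(x)+h(x),\qquad h(x)=\sum_{i=1}^K h_i(x_i).\tag{1.1}$$
The variable is split into blocks $x_i\in\mathbb R^{n_i}$ with $n_i\le b$. The main case is $b=1$, where the blocks are single coordinates. The function $g$ is convex, and each partial gradient $\nabla_i g$ is $L$-Lipschitz in its own block. The functions $h_i$ are closed and convex, and may encode constraints. When $f$ is $\mu$-strongly convex, we write $\kappa=L/\mu$.

On one processor, accelerated randomized coordinate descent solves (1.1) with $O(K\sqrt\kappa\log(1/\varepsilon))$ partial gradients [20, 23]. We ask how much of this time $p$ processors can save when nothing is known about the correlation between blocks.

### 1.1 Related Work

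Bradley et al. [4] and Richtárik and Takáč [24] proved speedups for parallel coordinate descent that depend on a spectral radius or on partial separability. Accelerated versions are due to Fercoq and Richtárik [15] and Hanzely and Richtárik [18]. If $\nabla g$ is $L_g$-Lipschitz, the accelerated bound for uniform sampling has order
$$\frac Kp\sqrt{\frac{(1-\beta)L+\beta L_g}{\mu}}\,\log\frac1\varepsilon,\qquad \beta=\frac{p-1}{K-1};\tag{1.2}$$
see [18, (27)]. Strong correlation allows $L_g=KL$. Then (1.2) becomes $K\sqrt{\kappa/p}\,\log(1/\varepsilon)$, a speedup of only $\sqrt p$. To our knowledge, this is the best published guarantee for coordinate methods under block smoothness alone. Cutting-plane methods are preferable when $\kappa$ is very large compared with $n$, and we do not try to improve on them in that regime.

More is known in neighboring settings. For finite sums, Katyusha has a linear mini-batch speedup up to the square root of the number of terms [1]. For linear systems, random block solves and recursive preconditioning reduce the effect of large eigenvalues [11, 12].

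For Lipschitz convex functions, Gaussian smoothing lets many parallel gradient evaluations replace sequential ones [14, 6]. From this line of work we borrow acceleration with small balls [8], the reweighted Gaussian estimator of [9], and damped momentum in the spirit of [7]. We also use accelerated inexact proximal steps [21] and the leave-one-out argument of learning theory [3], which was applied to proximal steps on sampled data in [25]. Our lower bounds adapt the hidden-chain construction of [22, 13], local smoothing as in [17], and the guessing-game viewpoint of [5].

### 1.2 Motivation

Dai [10] analyzed a regularized Jacobi method, PSUM, and a variant, RPSUM, that updates $p$ random blocks. One aim of that work is to keep parallelism useful when features are highly correlated. Its $O(1/k)$ bounds allow simultaneous updates, but they require a proximal coefficient proportional to $\sqrt K$ and do not establish a speedup. The same work observes that additional processors eventually stop helping, and it regards the Jacobi update as forced by synchronous computation.

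This raises two questions. Is a linear speedup possible under arbitrary correlation? And is it best for synchronous processors to read the same point? We show that the first answer is yes, up to a factor $K^{o(1)}$ and for a polynomial range of $p$. The second answer is no.

### 1.3 Contributions

The statements below are for $b=1$. For larger blocks, the second term of the upper bound is multiplied by $b^{1/3}$.

1. We prove that a suitably rescaled problem on a random subset of blocks determines an approximate proximal step for all blocks (Proposition 3.2). The function $g$ need not be quadratic.

2. We obtain the round bounds in Table 1 for strongly convex $f$ (Theorem 3.3). For convex $f$ with a minimizer within distance $R$ of the starting point, they hold with $\kappa=LR^2/\varepsilon$ (Corollary 3.1). With $p=K^{5/9}$, the method uses essentially the number of partial derivatives of serial accelerated coordinate descent. It nevertheless takes polynomially fewer rounds than the worst-case iteration count of accelerated full gradient descent.

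3. For constant $\kappa$ and constant accuracy, every Jacobi method, randomized or not, needs $\Omega(\sqrt{K/\log K})$ rounds. Every method needs $\Omega(K/p+(K/\log(Kp))^{1/3})$ rounds (Theorem 3.4). In this regime our bound is therefore optimal up to $K^{o(1)}$ for $p\le K^{5/9}$ and for polynomial $p\ge K^{5/3}$. The range in between remains open.

| Processors | Bound (1.2) with $L_g=KL$ | Theorem 3.3 |
|---|---|---|
| $p\le K^{5/9}$ | $K/\sqrt p$ | $K/p$ |
| $p=K^{5/9}$ | $K^{13/18}$ | $K^{4/9}$ |
| $p=K$ | $K^{1/2}$ | $K^{2/5}$ |
| $p=K^{5/3}$ | $K^{1/2}$ (using $K$ of them) | $K^{1/3}$ |

Table 1: Rounds, omitting the factors $\sqrt\kappa\log(1/\varepsilon)$ and $K^{o(1)}$.

### 1.4 Outline

Section 2 gives the model and two algorithms. Section 3 analyzes each of them, combines them, and proves the lower bounds. Section 4 treats $\ell_1$-regularized logistic regression, and Section 5 discusses the limits of the results.

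## 2 The PSL and PGL Algorithms

### 2.1 Preliminaries

Norms are Euclidean. The matrix $U_i$ embeds block $i$ into $\mathbb R^n$, and $U_S$ embeds the blocks of a set $S$. We write $x^*$ for a minimizer, $f^*=f(x^*)$, and
$$\ell_y(x)=g(y)+\langle\nabla g(y),x-y\rangle,\qquad P(x)=\operatorname{prox}_{h/(KL)}\Big(x-\frac{\nabla g(x)}{KL}\Big).$$

In one **round**, each of $p$ processors chooses a point $x$ and an index $i$, and receives $\nabla_i g(x)$. The choices may depend on all earlier rounds. The $h_i$ are known, and other computation is not charged. A **Jacobi method** is any method in which all processors use the same point within each round.

A **batch** is a set of partial gradients that can be requested together. A batch of size $s$ takes $\lceil s/p\rceil$ rounds. Calling the total number of partial gradients the **work**, we have
$$\text{rounds}\le\text{batches}+\text{work}/p.\tag{2.1}$$

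### 2.2 Main Assumptions

**Assumption A.** Each $h_i$ is closed, proper and convex. The function $g$ is convex and differentiable on $\mathbb R^n$, and
$$\|\nabla_i g(x+U_it)-\nabla_i g(x)\|\le L\|t\|\qquad\text{for all }x,i,t.$$

**Assumption B.** The function $f$ is $\mu$-strongly convex, with $0<\mu\le L$.

The algorithms know $L$ and $\mu$. We say that a method has **accuracy $\delta$** if, from every $x^0\in\mathbb R^n$, it returns $\hat x$ with
$$E\|\hat x-x^*\|^2\le\delta\|x^0-x^*\|^2.$$
Throughout, $0<\delta\le1/2$.

### 2.3 The PSL Algorithm

Fix a sampling rate $q\in(0,1]$ and put $\lambda=100L/q$. Given a center $x$, let
$$\psi_i(u_i)=h_i(x_i+u_i)+\tfrac\lambda2\|u_i\|^2.$$
For any point $y$, define
$$D(y)=\min_u\Big\{\ell_y(x+u)+\sum_i\psi_i(u_i)\Big\},\tag{2.2}$$
and let $u(y)$ be the minimizer. This problem separates over the blocks. For $y=x$ it is the usual linearized Jacobi step, which can be unstable when $\lambda$ is much smaller than $KL$.

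Parallel Sampled Linearization (PSL) finds a better $y$. It includes each block in a set $S$ independently with probability $q$, and minimizes
$$F_S(t)=g(x+U_St)+\frac1q\sum_{i\in S}\psi_i(qt_i).\tag{2.3}$$
Each sampled block thus stands in for $1/q$ blocks. Let $t^S$ be the minimizer and $y^S=x+U_St^S$, with $y^\emptyset=x$.

The separable part of (2.3) is $q\lambda$-strongly convex, and $q\lambda\ge L$. Hence (2.3) is again a problem of the form (1.1). It has $|S|$ blocks and satisfies Assumptions A and B with $\kappa=1$.

**Algorithm 1** PSL with rate $q$ and target accuracy $\delta$

1. Set $w\leftarrow x^0$ and $I=\lceil80\sqrt{\kappa/q}\,\rceil$.
2. Repeat $\lceil\log_2(1/\delta)\rceil$ times: set $z\leftarrow w$, and for $k=0,\dots,I-1$ do the following.
   - Set $\theta_k=2/(k+2)$ and $x\leftarrow(1-\theta_k)w+\theta_kz$.
   - Draw $S$. Run an inner method of accuracy at most $(q/K)^2$ on (2.3) from $t=0$, obtaining $\hat t$. Put $y=x+U_S\hat t$.
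   - **In one batch**, evaluate $\nabla g(y)$. Compute $u=u(y)$.
   - Set $w\leftarrow x+u$ and $z\leftarrow z+u/(4\theta_k)$.
3. Return $w$.

### 2.4 The PGL Algorithm

Parallel Gaussian Linearization (PGL) uses more work and fewer batches. Let $g_\sigma(x)=Eg(x+\sigma\xi)$, where $\xi$ is standard Gaussian in $\mathbb R^n$. Gradients sampled around one center $x$ can be reweighted to estimate $\nabla g_\sigma$ anywhere within distance $\sigma$ of $x$ [9]. A single batch therefore supports many **steps** of the form
$$\begin{aligned}
s^l&=(w^l-x)/\sigma,\\
v^l&=\nabla g(x)+e^{\langle\xi^l,s^l\rangle-\|s^l\|^2/2}\big(\nabla g(x+\sigma\xi^l)-\nabla g(x)\big),\\
w^{l+1}&=\operatorname{prox}_{\eta h}(w^l-\eta v^l).
\end{aligned}\tag{2.4}$$
The parameters are
$$H=\lceil(n\kappa)^{1/3}\rceil,\qquad N=\lceil56K\kappa/H\rceil,\qquad\eta=\frac1{\mu H^2N}.$$

**Algorithm 2** PGL with target accuracy $\delta$

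1. Set $y\leftarrow P(x^0)$ and $\Delta\leftarrow2K^2L^2\|y-x^0\|^2/\mu$. If $\Delta=0$, return $y$.
2. Repeat the following **epoch** $\lceil\log_2(16K^2\kappa^2/\delta)\rceil$ times.
   - Set $\sigma^2=\Delta/(4Ln)$, $z\leftarrow y$ and $\hat y\leftarrow0$.
   - While the epoch has taken fewer than $16HN$ steps, perform a **stage**:
     - Set $x\leftarrow(1-1/H)y+z/H$. Draw independent standard Gaussians $\xi^0,\dots,\xi^{N-1}$.
     - **In one batch**, evaluate $\nabla g(x)$ and all $\nabla g(x+\sigma\xi^l)$.
     - Apply (2.4) from $w^0=x$. Stop at the first $k\ge1$ for which $\|w^k-x\|>\sigma$, or $k=N$, or the epoch has taken $16HN$ steps.
     - Update, in this order,
     $$\hat y\leftarrow\hat y+\frac{k}{16HN}\,y,\qquad y\leftarrow\Big(1-\frac kN\Big)y+\frac1N\sum_{l=1}^kw^l,\qquad z\leftarrow z+\frac H2(w^k-x).$$
   - Set $y\leftarrow\hat y$ and $\Delta\leftarrow\Delta/2$.
3. Return $y$.

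The final method applies PSL recursively and calls PGL only on small subproblems.

## 3 Convergence Analysis for PSL and PGL

We first collect standard consequences of block smoothness.

**Proposition 3.1.** Under Assumption A, the following hold.

(a) For all $x,y,i$,
$$\|\nabla_ig(x)-\nabla_ig(y)\|^2\le L\langle\nabla g(x)-\nabla g(y),x-y\rangle.$$
The gradients $\nabla g$ and $\nabla g_\sigma$ are $KL$-Lipschitz.

(b) We have $0\le g_\sigma-g\le Ln\sigma^2/2$ and $E\|\nabla g(x+\sigma\xi)-\nabla g(x)\|^2\le KnL^2\sigma^2$.

(c) If Assumption B also holds, then $f(P(x))-f^*\le\frac{KL}2\|x-x^*\|^2$, and
$$f(P(x))-f^*\le\frac{2K^2L^2}\mu\|P(x)-x\|^2\le\frac{8K^2L^2}\mu\|x-x^*\|^2.$$

*Proof.* The function $g-\ell_y$ is nonnegative. Applying to it a gradient step of size $1/L$ in block $i$, starting at $x$, gives
$$\|\nabla_ig(x)-\nabla_ig(y)\|^2\le2L\big(g(x)-\ell_y(x)\big).\tag{3.1}$$
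Adding the same inequality with $x$ and $y$ exchanged proves the inequality in (a). Summing over $i$ gives the Lipschitz bound, which is preserved by averaging.

Adding the noise $\sigma U_i\xi_i$ to any point increases $g$ by at most $Ln_i\sigma^2/2$ in expectation. Adding the blocks one at a time gives the upper bound on $g_\sigma-g$, and Jensen's inequality gives the lower bound. The second part of (b) follows by summing (3.1) over $i$ at the points $x+\sigma\xi$ and $x$.

For (c), the proximal gradient inequality [2] reads
$$f(P(x))-f^*\le\tfrac{KL}2\big(\|x-x^*\|^2-\|P(x)-x^*\|^2\big).$$
It gives the first claim and also $\|P(x)-x\|\le2\|x-x^*\|$. The vector $\nabla g(P(x))-\nabla g(x)-KL(P(x)-x)$ is a subgradient of $f$ at $P(x)$, of norm at most $2KL\|P(x)-x\|$. Strong convexity gives the remaining inequality. □

### 3.1 Convergence Analysis for PSL

Let
$$\varphi(x)=\min_u\big\{f(x+u)+\tfrac\lambda2\|u\|^2\big\}$$
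be the Moreau envelope of $f$. Fix the center $x$, let $u^*$ attain this minimum, and put $e(y)=\varphi(x)-D(y)$. The objective in (2.2) is $\lambda$-strongly convex, and its value at $u^*$ is at most $\varphi(x)$. Therefore
$$\tfrac\lambda2\|u(y)-u^*\|^2\le e(y),\qquad\|u(y)\|^2\le2\|u^*\|^2+\tfrac4\lambda e(y).\tag{3.2}$$

The next proposition removes the dependence on correlation.

**Proposition 3.2.** Under Assumption A,
$$E\,e(y^S)\le\frac Lq\,E\|u(y^S)\|^2.$$

*Proof.* Define the concave function $\chi_i(a)=\min_{u_i}\{\langle a,u_i\rangle+\psi_i(u_i)\}$. Its gradient is the minimizing $u_i$, and
$$D(y)=\ell_y(x)+\sum_i\chi_i(\nabla_ig(y)).$$
Replacing $g$ by its minorant $\ell_y$ in (2.3) gives, for every $y$,
$$\min F_S\ge\ell_y(x)+\frac1q\sum_{i\in S}\chi_i(\nabla_ig(y)).\tag{3.3}$$
The optimality conditions for (2.3) are
$$-\nabla_ig(y^S)\in\partial\psi_i(qt_i^S),\quad\text{that is,}\quad qt_i^S=u_i(y^S)\qquad(i\in S).\tag{3.4}$$
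Thus (3.3) is an equality at $y=y^S$. At $y=x+u^*$, its right side has expectation $D(x+u^*)=\varphi(x)$. It follows that
$$E\,e(y^S)\le E\big[\min F_S-D(y^S)\big]=\sum_iE\Big[\Big(\frac{\mathbf 1_{i\in S}}q-1\Big)\chi_i(\nabla_ig(y^S))\Big].\tag{3.5}$$

Fix $i$, and write
$$y^+=y^{S\cup\{i\}},\qquad y^-=y^{S\setminus\{i\}},\qquad a^\pm=\nabla_ig(y^\pm),\qquad u^\pm=u_i(y^\pm).$$
These quantities are independent of the event $i\in S$. The $i$-th term of (3.5) therefore equals $(1-q)E[\chi_i(a^+)-\chi_i(a^-)]$.

By (3.4) and monotonicity of $\partial\psi_j$, each block $j\in S\setminus\{i\}$ contributes a nonpositive amount to $\langle\nabla g(y^+)-\nabla g(y^-),y^+-y^-\rangle$. Blocks outside $S\cup\{i\}$ contribute zero, and $y_i^+-y_i^-=u^+/q$. Proposition 3.1(a) now gives
$$\|a^+-a^-\|^2\le\frac Lq\langle a^+-a^-,u^+\rangle\le\frac Lq\langle a^+-a^-,u^-\rangle,$$
where the second inequality uses concavity of $\chi_i$. Hence $\|a^+-a^-\|\le(L/q)\|u^-\|$, and
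$$\chi_i(a^+)-\chi_i(a^-)\le\langle u^-,a^+-a^-\rangle\le\frac Lq\|u^-\|^2.$$
Finally, $(1-q)E\|u^-\|^2=E[\mathbf 1_{i\notin S}\|u_i(y^S)\|^2]$. Summing over $i$ completes the proof. □

**Lemma 3.1 (Expected Sufficient Descent).** Under Assumption A and conditionally on the center $x$, the points $y$ and $u=u(y)$ of Algorithm 1 satisfy
$$E\varphi(x+u)\le E\big[D(y)-\tfrac\lambda8\|u\|^2\big].$$

*Proof.* Write $\bar u=u(y^S)$. Proposition 3.2 and (3.2) give $E\|\bar u\|^2\le2\|u^*\|^2+0.04\,E\|\bar u\|^2$. Thus $E\|\bar u\|^2\le3\|u^*\|^2$.

To account for the inexact inner solution, let $r=\|y-y^S\|$ and $d=\nabla g(y)-\nabla g(y^S)$. Then $\|d\|\le KLr$, and for every $v$,
$$\ell_y(v)\ge\ell_{y^S}(v)+\langle d,v-y^S\rangle-\tfrac{KL}2r^2.$$
Strong convexity of the problem defining $D(y^S)$ then yields
$$D(y)\ge D(y^S)-\frac{\|d\|^2}{2\lambda}-\|d\|\,\|x+\bar u-y^S\|-\frac{KL}2r^2.$$
By (3.4), both $\|t^S\|$ and $\|x+\bar u-y^S\|$ are at most $\|\bar u\|/q$. Since $\l\ge L$ with $\l=\lambda$, we obtain
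$$e(y)\le e(y^S)+K^2Lr^2+\frac{KLr\|\bar u\|}q.$$
The accuracy of the inner method gives $E[r^2\mid S]\le\|\bar u\|^2/K^2$. Consequently
$$E\,e(y)\le\frac{3L}qE\|\bar u\|^2\le\frac\lambda{10}\|u^*\|^2.\tag{3.6}$$

By the definition of $\varphi$ and (3.2),
$$\varphi(x+u)\le f(x+u^*)+\tfrac\lambda2\|u-u^*\|^2\le D(y)+2e(y)-\tfrac\lambda2\|u^*\|^2.$$
Also $\frac\lambda8\|u\|^2\le\frac\lambda4\|u^*\|^2+\frac12e(y)$. Therefore
$$\varphi(x+u)-D(y)+\tfrac\lambda8\|u\|^2\le\tfrac52e(y)-\tfrac\lambda4\|u^*\|^2.$$
By (3.6), the right side has nonpositive expectation. □

**Lemma 3.2 (Cost-to-Go Estimate).** Under Assumption A, for all $y$ and $v$,
$$D(y)\le\varphi(v)+\lambda\langle u(y),v-x\rangle.$$

*Proof.* The Moreau envelope of $\ell_y+h$ is a convex minorant of $\varphi$. At $x$ it has value $D(y)$ and gradient $-\lambda u(y)$. □

**Theorem 3.1.** Under Assumptions A and B, Algorithm 1 has accuracy $\delta$.

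*Proof.* Consider one iteration from $(w,z)$ to $(w^+,z^+)$, with $\theta=\theta_k$. Apply Lemma 3.2 at $v=(1-\theta)w+\theta x^*$, where $v-x=\theta(x^*-z)$. The update of $z$ gives
$$\lambda\theta\langle u,x^*-z\rangle-\tfrac\lambda8\|u\|^2=2\lambda\theta^2\big(\|z-x^*\|^2-\|z^+-x^*\|^2\big).$$
Using Lemma 3.1 and convexity of $\varphi$, we get, conditionally on the past,
$$E\Big[\frac{\varphi(w^+)-f^*}{\theta^2}+2\lambda\|z^+-x^*\|^2\Big]\le\frac{1-\theta}{\theta^2}\big(\varphi(w)-f^*\big)+2\lambda\|z-x^*\|^2.$$
Since $\theta_0=1$ and $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$, a run of $I$ iterations from $w^0$ ends at a point $w^I$ with
$$E\varphi(w^I)-f^*\le8\lambda\|w^0-x^*\|^2/I^2.$$
Assumption B and $\lambda\ge\mu$ imply $\varphi(w)-f^*\ge\frac\mu4\|w-x^*\|^2$. Since $I^2\ge64\lambda/\mu$, each run halves the expected squared distance to $x^*$. □

### 3.2 Convergence Analysis for PGL

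Within an epoch, write
$$\mathcal E(y)=(g_\sigma+h)(y)-(g_\sigma+h)(x^*),\qquad\Psi=\mathcal E(y)+\mu\|z-x^*\|^2.$$
Proposition 3.1(b) gives
$$|\mathcal E(y)-(f(y)-f^*)|\le\Delta/8\qquad(y\in\operatorname{dom}f).\tag{3.7}$$

**Proposition 3.3.** Under Assumption A, the error $d^l=v^l-\nabla g_\sigma(w^l)$ of a step satisfies, conditionally on the preceding steps,
$$Ed^l=0,\qquad E\|d^l\|^2\le7KL\Delta.$$

*Proof.* A step is taken only when $s=s^l$ has norm at most one, and its Gaussian vector has not influenced earlier steps. The weight in (2.4) is the density of $\mathcal N(s,\mathrm{Id})$ with respect to $\mathcal N(0,\mathrm{Id})$. This proves unbiasedness.

The square of the weight is $e^{\|s\|^2}$ times the corresponding density of $\mathcal N(2s,\mathrm{Id})$. By Proposition 3.1,
$$\begin{aligned}
E\|d^l\|^2&\le e^{\|s\|^2}E\|\nabla g(x+2\sigma s+\sigma\xi)-\nabla g(x)\|^2\\
&\le2.8\,(2Kn+8K^2)L^2\sigma^2\le28KnL^2\sigma^2=7KL\Delta.\qquad\square
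\end{aligned}$$

**Lemma 3.3 (Sufficient Descent).** Suppose Assumptions A and B hold. Consider a stage with $k$ steps that starts from $(y,z)$. Put $u=w^k-x$ and $\bar x=(1-1/H)y+x^*/H$. Then the new value $\Psi^+$ satisfies
$$\Psi^++\frac k{HN}\mathcal E(y)+\frac{\mu H^2}4\|u\|^2\le\Psi+\frac1N\sum_{l<k}\zeta_l,$$
where $\zeta_l=\eta\|d^l\|^2+\langle d^l,\bar x-w^l\rangle$.

*Proof.* Optimality of the proximal step, together with convexity and smoothness of $g_\sigma$, gives
$$\begin{aligned}
\mathcal E(w^{l+1})-\mathcal E(\bar x)\le{}&\frac{\|w^l-\bar x\|^2-\|w^{l+1}-\bar x\|^2}{2\eta}\\
&-\Big(\frac1{2\eta}-\frac{KL}2\Big)\|w^{l+1}-w^l\|^2+\langle d^l,\bar x-w^{l+1}\rangle.
\end{aligned}$$
Since $\eta\le1/(2KL)$, Young's inequality bounds the second line by $\zeta_l$. This is the usual stochastic proximal gradient estimate [19].

Sum over $l<k$ and divide by $N$. We have $1/(\eta N)=\mu H^2$ and $x-\bar x=(z-x^*)/H$. By convexity, $\mathcal E(\bar x)\le(1-1/H)\mathcal E(y)$. Convexity applied to the update of $y$ then gives
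$$\mathcal E(y^+)\le\mathcal E(y)-\frac k{HN}\mathcal E(y)-\mu H\langle u,z-x^*\rangle-\frac{\mu H^2}2\|u\|^2+\frac1N\sum_{l<k}\zeta_l.$$
The lemma follows on adding the identity
$$\mu\|z^+-x^*\|^2-\mu\|z-x^*\|^2=\mu H\langle u,z-x^*\rangle+\frac{\mu H^2}4\|u\|^2.\qquad\square$$

**Theorem 3.2.** Under Assumptions A and B, Algorithm 2 has accuracy $\delta$. In expectation, it uses
$$O\big((bK\kappa)^{1/3}\log(K\kappa/\delta)\big)\text{ batches}\quad\text{and}\quad O\big(b^{1/3}K^2\kappa\log(K\kappa/\delta)\big)\text{ work}.$$

*Proof.* The values of $\Delta$ are determined by $x^0$. We show that $E[f(y)-f^*]\le\Delta$ at the start of every epoch. For the first epoch this is Proposition 3.1(c).

Assume the bound at the start of an epoch. By (3.7) and strong convexity, the initial value of $\Psi$ has expectation at most $25\Delta/8$. Its final value is at least $-\Delta/8$.

The epoch has exactly $16HN$ steps, however they are divided into stages. By Proposition 3.3, the sum of all the terms $\zeta_l/N$ has expectation at most
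$$16H\eta\cdot7KL\Delta=\frac{112K\kappa}{HN}\,\Delta\le2\Delta.$$
The coefficients $k/(HN)$ sum to $16$, and $\hat y$ is the corresponding weighted average of the points $y$. Summing Lemma 3.3 over the stages therefore gives
$$16\,E\mathcal E(\hat y)+\frac{\mu H^2}4\,E\sum_{\text{stages}}\|u\|^2\le\frac{21}4\Delta.\tag{3.8}$$
Thus $Ef(\hat y)-f^*\le(21/64+1/8)\Delta\le\Delta/2$, which closes the induction. After $j$ epochs, Proposition 3.1(c) gives
$$E\|y-x^*\|^2\le16K^2\kappa^22^{-j}\|x^0-x^*\|^2.$$
This proves the accuracy claim.

It remains to count the stages of an epoch. At most $16H$ of them have $k=N$, and at most one ends because the step budget runs out. Every other stage has $\|u\|>\sigma$. By (3.8) and $\mathcal E(\hat y)\ge-\Delta/8$, the expected number of these is at most
$$\frac{29\Delta}{\mu H^2\sigma^2}=\frac{116\,n\kappa}{H^2}\le116H.$$
An epoch therefore uses $O(H)$ batches in expectation, each of size $K(N+1)$. Its expected work is $O(K^2\kappa+KH)$. Both bounds follow from $n\le bK$. □

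### 3.3 Convergence Analysis for the Combined Method

From now on $K\ge4$. We write
$$\Lambda=\exp\big(C(\log\log K)^2\big)=K^{o(1)},$$
where the absolute constant $C$ may increase from line to line.

**Theorem 3.3.** Suppose Assumptions A and B hold, $1\le p\le K^{5/3}$, and a bound $R\ge\|x^0-x^*\|$ is given. For every $\varepsilon>0$, a randomized method with $p$ processors returns $\hat x$ with $Ef(\hat x)-f^*\le\varepsilon$. Its expected number of rounds is at most
$$\Lambda\sqrt\kappa\,\Big(\frac Kp+\frac{b^{1/3}\sqrt K}{p^{1/10}}\Big)\log\Big(2+\frac{LR^2}\varepsilon\Big).\tag{3.9}$$

*Proof.* **The method.** Put $m=p^{3/5}\in[1,K]$ and $Q=K/m$. Let $J\ge1$ be the least integer with $Q^{2^{1-J}}\le4$, so that $J=O(\log\log K)$. Define
$$Q_0=1,\qquad Q_j=Q^{2^{j-J}}\quad(1\le j\le J).$$
Then $Q_J=Q$, and
$$\sqrt{Q_{j+1}}\le2Q_j\qquad(0\le j<J).\tag{3.10}$$

The original problem has level $0$. A problem of level $j<J$ is solved by PSL with rate $q_j=Q_j/Q_{j+1}$, and its sampled problems have level $j+1$. Problems of level $J$ are solved by PGL. Empty problems are skipped.

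At level $0$ we request accuracy $\delta=\min\{1/2,\varepsilon/(KLR^2)\}$. At all other levels we request accuracy $K^{-4}$, where $K$ is the original number of blocks. Every problem has at most $K$ blocks and $q_j\ge1/K$, so this meets the requirement of Algorithm 1.

Theorems 3.1 and 3.2, applied from level $J$ up to level $0$, show that each level attains its accuracy. We finally apply $P$ once. Proposition 3.1(c) gives the error bound.

**Cost of PSL.** All problems of level at least $1$ have $\kappa=1$. The prescribed iteration counts are deterministic, and the total number $M_j$ of iterations at level $j$ satisfies
$$M_j\le(C\log K)^{j+1}\sqrt{\frac\kappa{q_0\cdots q_j}}\,\log\frac1\delta\le\Lambda\sqrt{\kappa Q_{j+1}}\,\log\frac1\delta.$$
At any fixed position of level $j$ in the tree of calls, each original block is present independently with probability $1/Q_j$. An iteration at this level therefore has expected batch size $K/Q_j$.

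By (3.10), all levels of PSL together have expected work at most $\Lambda K\sqrt\kappa\log(1/\delta)$. They use at most $\Lambda\sqrt{\kappa K/m}\,\log(1/\delta)$ batches.

**Cost of PGL.** There are at most $M_{J-1}\le\Lambda\sqrt{\kappa K/m}\,\log(1/\delta)$ calls. The number $s$ of blocks in a call is binomial with mean $m$, so $Es^{1/3}\le m^{1/3}$ and $Es^2\le2m^2$. Theorem 3.2 gives the totals
$$E[\text{batches}]\le\Lambda\,b^{1/3}\sqrt{\kappa K}\,m^{-1/6}\log\frac1\delta,$$
$$E[\text{work}]\le\Lambda\sqrt\kappa\,\big(K+b^{1/3}\sqrt K\,m^{3/2}\big)\log\frac1\delta.$$
Since $m^{-1/6}=m^{3/2}/p=p^{-1/10}$, inequality (2.1) proves (3.9). □

**Corollary 3.1.** Suppose Assumption A holds and $f$ has a minimizer within a known distance $R$ of $x^0$. For $0<\varepsilon\le LR^2$ and $1\le p\le K^{5/3}$, the conclusion of Theorem 3.3 holds with $\kappa=LR^2/\varepsilon$.

*Proof.* Add the separable term $\frac\varepsilon{2R^2}\|x-x^0\|^2$ to $h$. The new problem has its minimizer within distance $R$ of $x^0$, and its optimal value is at most $f^*+\varepsilon/2$. Solve it to expected error $\varepsilon/2$. □

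### 3.4 Lower Bounds

Let $\mathcal F_K$ be the class of problems with $K$ scalar blocks that satisfy Assumption A with $L=5$ and have
$$h(x)=\tfrac12\|x\|^2,\qquad\|x^*\|^2\le2.$$
Thus $\kappa=5$. A possibly randomized method **solves** $\mathcal F_K$ if, on each of these problems, its output satisfies $f(\hat x)-f^*<1/4$ with probability greater than $1/2$.

Take $\varepsilon=1/40$ in Theorem 3.3 and stop after ten times the bound (3.9). By Markov's inequality, the resulting method solves $\mathcal F_K$ in at most $\Lambda(K/p+\sqrt K/p^{1/10})$ rounds.

The lower bounds use a smooth maximum that ignores small entries exactly. For $\tau>0$, an integer $r\ge2$, and a vector $s$ with at most $2^r$ entries, let
$$M(s)=\min_{t\in\mathbb R}\Big\{t+\frac\tau{r+1}\sum_j\Big(\frac{s_j-t}\tau\Big)_+^{r+1}\Big\}.$$

**Proposition 3.4.** The function $M$ is convex and $C^2$, its gradient is a probability vector, and
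$$|M(s)-\max_js_j|\le\tau,\qquad v^T\nabla^2M(s)v\le\frac{2r}\tau\max_jv_j^2.$$
Entries with $s_j\le\max_ls_l-\tau$ have zero partial derivative. Deleting them changes neither the value nor the other partial derivatives.

*Proof.* Convexity is preserved by partial minimization. The optimal $t$ is determined by $\sum_j\pi_j^r=1$, where $\pi_j=((s_j-t)/\tau)_+$. Thus $\max s-\tau\le t<\max s$ and $t\le M(s)\le t+\tau$. This proves the approximation and deletion claims.

By the implicit function theorem, $t$ is $C^1$ in $s$. Differentiation gives $\partial_jM=\pi_j^r$ and
$$\nabla^2M=\frac r\tau\Big(\operatorname{diag}(\rho)-\frac{\rho\rho^T}{\sum_j\rho_j}\Big),\qquad\rho_j=\pi_j^{r-1}.$$
Hölder's inequality gives $\sum_j\rho_j\le(2^r)^{1/r}=2$. □

**Theorem 3.4.** There is an absolute constant $c>0$ such that the following holds for all sufficiently large $K$. Suppose a method with $p$ processors solves $\mathcal F_K$ in at most $T$ rounds.

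(a) If it is a Jacobi method, then $T\ge c\sqrt{K/\log K}$.

(b) In every case, $T\ge K/(2p)$ and $T\ge c\,(K/\log(Kp))^{1/3}$.

*Proof.* We construct distributions of problems, so we may fix the random choices of the method. For an integer $k\ge2$ chosen below, we use $M$ with $\tau=1/(100k)$ and $r=\max\{2,\lceil\log_2k\rceil\}$.

**(a) The instances.** Let $k=\lfloor c_1\sqrt{K/\log K}\rfloor$ for a small constant $c_1$. Let $K'\in(K/2,K]$ be a power of two. Take $k$ rows of a Hadamard matrix of order $K'$, multiply them by $\sqrt{k/K'}$, and pad them with zeros. This gives orthogonal vectors $a_j$ with $\|a_j\|^2=k$.

Give each $j$ an independent uniform *type* $(\epsilon_j,o_j)\in\{\pm1\}\times\{1,\dots,k\}$, and set
$$s_j(x)=\epsilon_j\langle a_j,x\rangle-o_j\tau,\qquad g(x)=M(s(x)).$$
Proposition 3.4 gives $\partial_{ii}g\le200rk^2/K'\le5$.

The unit vector $x^\circ=-\frac1k\sum_j\epsilon_ja_j$ has $f(x^\circ)\le-1/2$. Bounding the maximum below by the mean gives
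$$f(x)\ge-\langle x^\circ,x\rangle-0.02+\tfrac12\|x\|^2\ge-1.$$
Since $f(0)\le0$, strong convexity gives $\|x^*\|^2\le2$. Hence the instance lies in $\mathcal F_K$. A successful output has $g(\hat x)<-1/4$, and therefore
$$\max_js_j(\hat x)<-k\tau.\tag{3.11}$$

**Simulating a round.** A *test* asks whether an index $j$ has a specified type. An index is *found* once one of its tests is positive.

Given a query point $x$, list the untested triples $(j,\epsilon,o)$ of unfound indices in decreasing order of the value $\epsilon\langle a_j,x\rangle-o\tau$. Test them in this order until the first positive answer, say of value $s$. Then test the remaining triples of unfound indices whose value exceeds $s-\tau$. If every index is already found, no test is needed.

All indices with $s_j(x)>\max_ls_l(x)-\tau$ are now found, so the tests determine $\nabla g(x)$.

Given the earlier tests, the type of an unfound index is uniform on its untested types. Each test is therefore positive with conditional probability at least $1/(2k)$, and the first phase uses at most $2k$ tests in expectation. The second phase uses at most one test for each pair $(j,\epsilon)$. Treating the output as one more query, the total number $X$ of tests satisfies
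$$EX\le4k(T+1).$$

**Counting the tests needed.** Continue testing afterwards until all indices are found, and let $Z_j$ be the total number of tests on index $j$. If its $l$-th test is made, that test is positive with conditional probability $1/(2k-l+1)$. Thus $Z_j$ is uniform on $\{1,\dots,2k\}$, and $\Pr(Z_j<k/4)\le1/8$. By Markov's inequality, with probability at least $3/4$, at least half the indices have $Z_j\ge k/4$.

At $\hat x$, every index has at least $k$ types of value at least $-k\tau$. If (3.11) holds, the simulation of the output leaves none of these untested for an unfound index. Success therefore implies $X\ge\sum_j\min\{k,Z_j\}$. Consequently
$$\Pr(\text{success})\le\frac14+\Pr\big(X\ge k^2/8\big)\le\frac14+\frac{32(T+1)}k.$$
This proves (a).

**(b) The first bound.** Take $g(x)=\sqrt{2/K}\,\langle\epsilon,x\rangle$ with independent random signs $\epsilon_i$. If $pT\le K/2$, at least $K/2$ signs are never seen. Independently for each unseen sign, $|\hat x_i-x_i^*|^2\ge2/K$ with probability at least $1/2$. With probability at least $1/2$, this happens for at least $K/4$ indices, and then $f(\hat x)-f^*\ge1/4$.

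**The instances for the second bound.** Let $k=\lfloor c_2(K/\log(Kp))^{1/3}\rfloor$ for a small constant $c_2$. Since $T\ge1$, we may assume $k\ge2$. Suppose that $T\le k-1$.

Let $a_1,\dots,a_k$ have independent uniform entries $\pm\sqrt{k/K}$, and put
$$s_j(x)=\langle a_j,x\rangle-3j\tau,\qquad\omega(x)=\sqrt{1+\|x\|^2}-4.$$
Let $W$ be the smooth maximum of two entries with parameters $\tau=1$ and $r=2$, plus the constant $2/3$. It equals the maximum when the entries differ by at least one. By monotonicity, it is never below the maximum. Define
$$g_t(x)=W\big(M(s_1(x),\dots,s_t(x)),\,\omega(x)\big),\qquad g=g_k.$$

The function $g$ is convex. Both arguments of $W$ have first and pure second partial derivatives bounded in absolute value by one, since $200rk^2/K\le1$. The chain rule and Proposition 3.4 give $\partial_{ii}g\le1+4=5$.

Let $x^\circ=-\frac1k\sum_ja_j$. By Hoeffding's inequality, except with probability at most $2ke^{-K/(200k)}$,
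$$|\langle a_j,x^\circ\rangle+1|\le0.1\quad\text{for all }j.\tag{3.12}$$
On this event $\|x^\circ\|^2\le1.1$, and $f(x^\circ)\le-0.9+0.55=-0.35$. Moreover, $f(0)\le0$ and
$$f(x)\ge-\langle x^\circ,x\rangle-0.04+\tfrac12\|x\|^2\ge-1.$$
Hence the instance lies in $\mathcal F_K$.

**One vector per round.** Suppose a point $x$ satisfies
$$|\langle a_j,x\rangle|\le\tau\|x\|/10\qquad\text{for all }j\ge t.\tag{3.13}$$
We claim that $\nabla g(x)=\nabla g_t(x)$.

If $\|x\|\le10$, then $s_j(x)\le s_t(x)-\tau$ for $j>t$, so these entries can be deleted. Now let $\|x\|>10$. If the entries with $j>t$ cannot all be deleted, then $\max_js_j(x)\le\tau\|x\|/10+\tau$. In that case the first argument of $W$ is at most $\omega(x)-1$ for both $g$ and $g_t$, and both gradients equal $\nabla\omega(x)$. This proves the claim.

Consider the run in which round $t$ is answered using $g_t$, and regard the output as a point of round $k$. The points of round $t$ depend only on $a_1,\dots,a_{t-1}$. By Hoeffding's inequality, every point satisfies (3.13) for its round, except with probability at most
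$$2k(pk+1)\exp\big(-\tau^2K/(200k)\big).$$
For small $c_2$, this event and (3.12) hold together with probability at least $0.9$. On their intersection, the run coincides with the true run on $g$, and
$$f(\hat x)\ge s_k(\hat x)-\tau+\tfrac12\|\hat x\|^2\ge-0.04.$$
The error then exceeds $1/4$. Conditioning the distribution on (3.12) shows that the method does not solve $\mathcal F_K$. □

## 4 Application

The motivating example in [10] is logistic regression with an $\ell_1$ penalty. Take observations $(a_j,y_j)\in\mathbb R^K\times\{\pm1\}$ for $j=1,\dots,N_0$, with features standardized so that $\frac1{N_0}\sum_ja_{ji}^2=1$. The problem is
$$\min_\beta\ \frac1{N_0}\sum_{j=1}^{N_0}\log\big(1+e^{-y_j\langle a_j,\beta\rangle}\big)+\alpha\|\beta\|_1,\qquad\alpha>0.\tag{4.1}$$
Assumption A holds with $L=1/4$ for every such data set. The Lipschitz constant of the full gradient can be as large as $K/4$, which occurs when all features coincide.

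Suppose a minimizer has norm at most $R$, and let $\varepsilon\le R^2/4$. For $p\le K^{5/9}$, Corollary 3.1 gives expected error $\varepsilon$ in at most
$$\Lambda\,\frac{KR}{p\sqrt\varepsilon}\log\Big(2+\frac{R^2}\varepsilon\Big)$$
expected rounds, with no condition on the correlations.

At each level of the recursion, the separable terms are shifted absolute values plus quadratics. All proximal maps are therefore soft-thresholdings.

Reading different points does not hide extra arithmetic for dense data. Every query point of a subproblem with $s$ coordinates differs from its base point only in those coordinates, and all $s$ partial derivatives are requested there. Updating the margins $\langle a_j,\beta\rangle$ costs $O(N_0s)$, the same order as the derivatives. The total arithmetic is thus $O(N_0)$ times the work.

We report no numerical experiments, and the constants have not been optimized.

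## 5 Discussions and Conclusions

**Jacobi updates are not optimal.** With $K$ processors, a Jacobi method obtains a full gradient in each round. On $\mathcal F_K$ it needs $\Omega(\sqrt{K/\log K})$ rounds, whatever momentum or memory it uses. The combined method spends the same $K$ evaluations per round differently. Inside PGL, it evaluates about $K^{3/5}$ coordinates at each of about $K^{2/5}$ points, and it finishes in $K^{2/5+o(1)}$ rounds.

**How many processors are useful?** On $\mathcal F_K$, a speedup of $p/K^{o(1)}$ is attainable for $p\le K^{5/9}$. By Theorem 3.4(b), it is impossible for $p=K^\gamma$ with fixed $\gamma>2/3$. We have not determined the exact threshold. The exponent $5/9$ comes from the work of order $m^2$ that PGL spends on $m$ coordinates, which in turn comes from the variance in Proposition 3.3. Our lower bounds concern constant $\kappa$, and we do not claim that the joint dependence on $K$, $p$ and $\kappa$ is optimal.

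**What is counted.** The results concern derivative evaluations and the rounds in which they are made. The steps of PGL within a stage need no new derivatives, but they are sequential. Communication volume is not modeled, so (3.9) is not a bound on wall-clock time. The method also evaluates $\nabla_ig$ outside $\operatorname{dom}h$, which is why Assumption A is imposed on all of $\mathbb R^n$.

**Conclusions.** For convex composite problems with scalar blocks, coordinate-wise smoothness alone gives a near-linear speedup over serial accelerated coordinate descent on up to $K^{5/9}$ processors. In the worst case, reaching the resulting number of rounds requires processors that read different points.
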